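# Double Machine Learning with Nonlinear Functions of Mismeasured Controls: Sharp Conditions on the Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a treatment coefficient when high-dimensional controls are seen only through $K$ noisy measurements. Kim and Song (2026) obtain uniformly valid intervals for fixed $K$ and approximately linear nuisance functions. We extend their theorem to nonlinear nuisance functions and arbitrary $K$, and we determine how large $K$ must be. For sparse polynomials of degree $d$, root-$n$ inference is possible with $2d$ measurements, and identification can fail with fewer. For sparse sums of sufficiently smooth Hölder components, with exponents $\alpha_f$ and $\alpha_g$, our estimator has the influence function of double machine learning with error-free controls when $K\log n/n^{1/(\alpha_f+\alpha_g)}\to\infty$. No estimator has this property otherwise, even if the errors are known to be standard normal. For every $K\ge2$ we attain the rate $n^{-1/2}+\{K\min(K,\log n)\}^{-(\alpha_f+\alpha_g)/2}$, which is minimax when treatment effects may vary with the controls. The error distribution is unknown and needs only four conditional moments.

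## 1 Introduction

Earnings, test scores and elicited preferences are recorded with error, and they need not affect an outcome linearly. A researcher who uses them as controls can often measure each several times. This paper asks how many measurements are needed for valid inference on a treatment coefficient.

Kim and Song (2026) show that two suffice when the outcome and treatment equations are approximately linear in the controls. Their estimator, CORE-DML, is a version of double machine learning (DML; Chernozhukov et al., 2018) that residualizes the outcome with one measurement and the treatment with another. Their main result, Theorem 5.3, gives uniform asymptotic linearity, a consistent variance estimator and uniformly valid intervals.

Linearity is essential to that result. Let $r_f$ and $r_g$ be the residuals from projecting the two nuisance functions linearly on the controls, and let $J_0$ be the variance of the treatment disturbance. As Kim and Song observe, a linear adjustment targets

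$$\theta_0+\frac{E[r_fr_g]}{J_0+E[r_g^2]}\tag{1}$$

instead of the coefficient $\theta_0$. The gap shrinks with neither $n$ nor $K$. Inserting the averaged measurements into the true nuisance functions also leaves a bias, of order $1/K$ even in the linear case. Kim and Song leave nonlinear nuisance functions and growing $K$ open. They suggest products of four conditionally independent measurements as a way to handle interactions.

We develop that suggestion to arbitrary degree. Each nuisance function is fitted by a polynomial, and the two polynomials are evaluated without bias on disjoint sets of measurements. The bias of the score is then the inner product of the two fitting errors. The difficulty is the variance, which can grow exponentially with the degree. We construct a dictionary that remains stable up to degree of order $\min\{K,\sqrt{K\log n}\}$.

The paper has three main results. First, Theorem 5.3 below gives uniform inference for polynomial first stages of any degree up to $K/2$, with $K$ fixed or growing. The theorem of Kim and Song is a special case with degree one. Second, Theorem 5.6 verifies the conditions for a convex first stage over sparse polynomial and sparse Hölder classes, and gives a rate for the Hölder classes at every $K$. Third, Theorem 5.7 shows that the resulting conditions on $K$ cannot be weakened. For example, with twice differentiable additive nuisance functions, error-free inference is attainable exactly when $K\gg n^{1/4}/\log n$.

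**Related literature.** Belloni, Chernozhukov and Kaul (2017) and Kim and Song (2026) treat high-dimensional mismeasured controls that enter linearly. Song and Hong (2026) correct partially linear DML for factor-score error. Hausman et al. (1991) and Schennach (2004) identify nonlinear regressions from two measurements, using independence between an error and the latent variable. We do not assume that independence.

The closest corrections for nonlinear models rest on expansions of fixed order. Evdokimov and Zeleneev (2023) correct moment conditions for shrinking errors. Bonhomme, Jochmans and Weidner (2024) and Bonhomme et al. (2026) construct moments that are orthogonal to higher order in unit-level effects. If the moment function has $a$ derivatives, the usual remainder bound is $K^{-a/2}$, which calls for $K\gg n^{1/a}$. For the DML score, $a=\min(\alpha_f,\alpha_g)$. Our condition replaces this minimum by the sum and gains a factor $\log n$, while the functions in the score are learned in high dimensions.

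The resolution $\min\{K,\sqrt{K\log n}\}$ is known from Wasserstein estimation of a binomial mixing distribution (Tian, Kong and Valiant, 2017; Vinayak et al., 2019). Lee and Kennedy (2026) study smooth mixing densities. Those papers concern the distribution of a scalar latent variable under a known measurement law.

Several of our tools are borrowed. Unbiased estimation of an approximating polynomial appears in Lepski, Nemirovski and Spokoiny (1999). The dictionary adapts the polynomial frames of Adcock and Shadrin (2021), who prove stability under equispaced sampling; we need stability under measurement error. The lower bounds combine moment matching with the device of perturbing both regressions by the same function (Robins et al., 2009).

Our optimality claims concern $K$, and we do not claim that the sparsity conditions are the weakest possible. The tuning parameters depend on the constants of the model. Sections 2–4 give the model, the score and the estimator. Section 5 states the theory and Section 6 concludes. Proofs are in the appendices.

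## 2 Model and Measurement System

**Notation.** There are $n$ i.i.d. units, and we usually omit the unit index. The dimension $p$, the sparsity $s\ge1$ and the number of measurements $K\ge2$ may depend on $n$. Put $\bar p=\max(p,n)$ and $m=\lfloor K/2\rfloor$. We write $\mathbb P_n$ for sample averages and $\|\cdot\|_{P,r}$ for the $L^r(P)$ norm with fitted quantities held fixed. Stochastic orders are uniform over the class of distributions under discussion. Constants $c,C$ do not depend on $n,p,s,K$ or $P$.

The uniform probability measure on $[-1,1]$, or on a product of such intervals, is $\mu$, and $\|\cdot\|_\mu$ is its $L^2$ norm. For a function of the coordinates in $S$, $\|h\|_*$ is the supremum of $|h|$ over $[-2,2]^S$. The Chebyshev polynomials are $T_j$.

### 2.1 Partially linear model

The outcome, the treatment and the latent controls $X\in\mathbb R^p$ satisfy

$$\begin{gathered}Y=\theta_0D+f_0(X)+U,\qquad D=g_0(X)+V,\\ E[U\mid X]=E[V\mid X]=0,\qquad E[UV]=0,\qquad c\le J_0:=E[V^2]\le C.\end{gathered}\tag{2}$$

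Kim and Song impose the stronger restriction $E[U\mid D,X]=0$, which we call *constant effects*. Model (2) also allows the effect to vary with $X$. In that case $\theta_0$ is the average effect weighted by the conditional variance of $D$.

### 2.2 Repeated measurements

We observe $Y$, $D$ and $W_k=X+\nu_k$ for $k=1,\dots,K$. Let $\mathcal F_k=\sigma(X,U,V,\nu_1,\dots,\nu_k)$.

**Assumption 2.1 (Repeated measurements).** For a constant $\bar\sigma>0$ and all $k$ and $j$,
$$E[\nu_{k,j}\mid\mathcal F_{k-1}]=0,\qquad E[\nu_{k,j}^4\mid\mathcal F_{k-1}]\le\bar\sigma^4.$$

The mean restriction is stronger than zero correlation across measurements, and it holds for conditionally independent, centered errors. The errors may be heteroskedastic, heavy tailed and arbitrarily correlated across controls.

### 2.3 Sparse nonlinear nuisance functions

Fix an interaction order $q\ge1$. Let $\mathcal T$ be an unknown family of subsets of $\{1,\dots,p\}$, each of size at most $q$, that is closed under taking subsets. We consider
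$$f_0(x)=\sum_{S\in\mathcal T}f_S(x_S),\qquad g_0(x)=\sum_{S\in\mathcal T}g_S(x_S),\qquad x\in[-1,1]^p.$$

**Definition 2.2 (Nuisance classes).**

(P) In the *polynomial class*, the components are polynomials of total degree at most a fixed $d\ge q$, and $\sum_S(\|f_S\|_\infty+\|g_S\|_\infty)\le C$.

(H) In the *Hölder class*, $\sum_S(\|f_S\|_{C^{\alpha_f}}+\|g_S\|_{C^{\alpha_g}})\le C$.

The $C^a$ norm bounds the derivatives up to order $\lceil a\rceil-1$ and the Hölder constants of the highest ones, with exponent $a+1-\lceil a\rceil$. We write $\bar\alpha=\alpha_f+\alpha_g$ and $\underline\alpha=\min(\alpha_f,\alpha_g)$.

## 3 The Score

### 3.1 The cross-measurement score for polynomials

Let $h$ be a polynomial of total degree at most $m$. Exactly one function of $m$ vector arguments is symmetric, affine in each argument and equal to $h$ on the diagonal. It is called the polar form of $h$ (Ramshaw, 1989).

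For a set $A$ of $m$ measurement indices, let $h^A$ be the value of the polar form at $(W_k)_{k\in A}$. For every $x$,

$$h^A=\sum_{r=0}^m\frac1{r!\binom mr}\sum_{\{k_1,\dots,k_r\}\subset A}\nabla^rh(x)[W_{k_1}-x,\dots,W_{k_r}-x],\tag{3}$$

because the right side has the three defining properties. This is the U-statistic for a polynomial in a mean (Hoeffding, 1948).

Let $\operatorname{Av}$ denote the average over ordered pairs $(A,B)$ of disjoint sets of size $m$. The score is

$$\psi(\theta,f,g)=\operatorname{Av}\,(Y-\theta D-f^A)(D-g^B).\tag{4}$$

For affine $f$ and $g$, this is the CORE-DML score.

**Lemma 3.1 (Centering).** *Under Assumption 2.1, $E[h_1^Ah_2^B\mid\mathcal F_0]=h_1(X)h_2(X)$ for disjoint $A$ and $B$. Hence, when the variables are square integrable,*

$$E[Yh^A]=E[Yh(X)],\quad E[Dh^A]=E[Dh(X)],\quad E[h_1^Ah_2^B]=E[h_1(X)h_2(X)].\tag{5}$$

*Whenever (2) holds and (5) holds on a linear space of polynomials, all $f,g$ in that space satisfy*

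$$\begin{aligned}E\,\psi(\theta_0,f,g)&=E[(f-f_0)(X)\,(g-g_0)(X)],\\ E\operatorname{Av}(D-g^A)(D-g^B)&=J_0+\|g-g_0\|_{P,2}^2.\end{aligned}\tag{6}$$

### 3.2 The cost of a high degree

Put $v=4eq\bar\sigma^2/m$. For a polynomial $h$ in at most $q$ coordinates, define

$$\mathcal N_x(h)^2:=\sum_{a}\frac{v^{|a|}}{a!}\{\partial^ah(x)\}^2=E|h(x+\sqrt v\,Z)|^2.\tag{7}$$

The sum is over multi-indices, and $Z$ has independent standard complex normal coordinates. The equality follows from $E[Z^a\bar Z^{a'}]=a!\,1\{a=a'\}$. This Hilbert norm dominates $|h(x)|$. It is multiplicative on products of polynomials in different coordinates.

**Lemma 3.2 (Fourth moments).** *Under Assumption 2.1, for every such $h$ of total degree at most $m$ and every $\mathcal F_0$-measurable scalar $b$,*
$$E[(h^A-b)^4\mid\mathcal F_0]^{1/4}\le\mathcal N_X(h-b).$$

The noise in $h^A$ is therefore governed by the size of $h$ in a complex neighborhood of $X$, whatever the error distribution.

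## 4 The Procedure

Split the units, independently of the data, into a fixed number $L\ge2$ of folds of nearly equal size. From the units outside each fold, learn polynomials $\hat\pi$ and $\hat g$ of total degree at most $m$. They estimate $E[Y\mid X]$ and $E[D\mid X]$. For a unit $i$ in the fold, put
$$N_i=\operatorname{Av}(Y_i-\hat\pi_i^A)(D_i-\hat g_i^B),\qquad Q_i=\operatorname{Av}(D_i-\hat g_i^A)(D_i-\hat g_i^B).$$

With $\hat J=\mathbb P_nQ_i$, the estimator, its variance estimator and the interval are

$$\hat\theta=\frac{\mathbb P_nN_i}{\hat J},\qquad\hat\sigma^2=\frac{\mathbb P_n(N_i-\hat\theta Q_i)^2}{\hat J^2},\qquad\hat C_{1-\alpha}=\Big[\hat\theta\pm z_{1-\alpha/2}\frac{\hat\sigma}{\sqrt n}\Big].\tag{8}$$

Set $\hat\theta=\hat\sigma=0$ if $\hat J=0$. For the analysis, write $\hat f=\hat\pi-\theta_0\hat g$, so that $N_i-\theta_0Q_i=\psi_i(\theta_0,\hat f,\hat g)$.

The pairs $(A,B)$ need not be enumerated. By uniqueness, $\operatorname{Av}h_1^Ah_2^B$ is the polar form of $h_1h_2$ in all $K$ measurements. For the monomial $x^a$, that form is $a!(K-|a|)!/K!$ times the coefficient of $u^a$ in $\prod_k(1+u'W_k)$.

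## 5 Asymptotic Theory

### 5.1 Data-generating processes and first-stage rates

The following classes are used in Section 5.4.

**Assumption 5.1 (Data-generating processes).** The classes $\mathcal P_n^{\rm P}$ and $\mathcal P_n^{\rm H}$ consist of all distributions that satisfy these conditions.

1. *Structural model.* Model (2) holds, $|\theta_0|+\|U\|_{P,6}+\|V\|_{P,6}\le C$ and $E[U^2V^2]\ge c$.
2. *Measurements.* Assumption 2.1 holds.
3. *Nuisance functions.* Definition 2.2(P) or 2.2(H) holds, respectively.
4. *Design.* $X\in[-1,1]^p$, and each $X_S$ with $|S|\le q$ has $\mu$-density at most $C$. In addition, one of the following holds.
   - (a) $|\mathcal T|\le s$, and there is a product measure $P^\circ$, with marginal $\mu$-densities in $[c,C]$, such that $\|h\|_{P,2}\ge c\|h\|_{P^\circ,2}$ for every sum $h$ of polynomials in at most $q$ coordinates each.
   - (b) $|\mathcal T|^2\le s$, and each $X_S$ with $|S|\le q$ has conditional $\mu$-density at least $c$ given the other coordinates.

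Condition 4(a) plays the role of a lower eigenvalue bound. Condition 4(b) covers, for example, Markov chains with transition densities bounded above and below.

The general inference theorem uses the next assumption instead.

**Assumption 5.2 (First-stage rates).** There are unit-level variables $U_A$ and $V_A$, which may depend on $n$ and $P$ but not on the training sample, such that the following hold in every fold.

1. *Prediction.* $\|\hat g-g_0\|_{P,2}=o_P(1)$ and $\sqrt n\,\|\hat f-f_0\|_{P,2}\|\hat g-g_0\|_{P,2}=o_P(1)$.
2. *Residuals.* $\max_A(\|U_A\|_{P,4}+\|V_A\|_{P,4})\le C$, and
$$\max_A\big(\|Y-\theta_0D-\hat f^A-U_A\|_{P,4}+\|D-\hat g^A-V_A\|_{P,4}\big)=o_P(1).$$
3. *Influence function.* With $\psi^*=\operatorname{Av}U_AV_B$ and $\varphi=(\psi^*-E\psi^*)/J_0$, we have $\sigma^2(P):=E\varphi^2\ge c$ and $E|\varphi|^{2+\varpi}\le C$ for a fixed $\varpi>0$.

### 5.2 Uniform inference

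**Theorem 5.3 (Uniform inference).** *Let $K\ge2$ be any sequence. Let $\mathcal P_n$ be a class on which (2) holds and (5) holds for a linear space of polynomials containing the first stages. Under Assumption 5.2, uniformly over $\mathcal P_n$:*

*(i) $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i\varphi_i+o_P(1)$.*

*(ii) $\hat\sigma^2-\sigma^2(P)=o_P(1)$.*

*(iii) $\sup_{P\in\mathcal P_n}|\Pr_P(\theta_0\in\hat C_{1-\alpha})-(1-\alpha)|\to0$.*

To recover the theorem of Kim and Song, take the space of affine functions. On that space their measurement assumption gives (5). Let $U_A$ and $V_A$ be the residuals at their sparse population coefficients. Their rate condition gives condition 1. Their eigenvalue and tail bounds give condition 2, and condition 3 is among their assumptions.

### 5.3 A corrected group-Lasso first stage

**The dictionary.** Let $\chi_0=1,\chi_1,\chi_2,\dots$ be finitely many $\mu$-orthonormal univariate polynomials. For $|S|\le q$, the block $\phi_S$ lists the products $\omega^{-|S|}\prod_{j\in S}\chi_{r_j}(x_j)$ with all $r_j\ge1$. The constant $\omega\ge1$ is fixed in Lemma D.1. Stack the blocks into a vector $\phi$ of length $p_\phi$, and put $\|b\|_{2,1}=\sum_S\|b_S\|_2$.

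For class (P), use normalized Legendre polynomials and keep the products of total degree at most $d$.

For class (H), choose a degree $d$ and let $\tau_j(x)=T_j(x/2)$ and $\bar\tau_j=\tau_j-\int\tau_j\,d\mu$. Diagonalize the $\mu$-Gram matrix of $\bar\tau_1,\dots,\bar\tau_d$. For each eigenvalue $\varsigma_r\ge n^{-6}$, with unit eigenvector $u_r$, put
$$\chi_r=\varsigma_r^{-1/2}\sum_{j=1}^du_{rj}\bar\tau_j.$$
Let $\mathcal V$ be the span of these functions and the constant. Let $\mathcal V_S$ be its tensor power over $S$, and let $\Pi_S$ be the $L^2(\mu)$ projection onto $\mathcal V_S$.

**Proposition 5.4 (Stability of the dictionary).** *For each $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$ with the following property for large $n$. Suppose that $1\le d^q\le n$ and $d^2\le c_\epsilon K\log n$. Let $|S|\le q$ and $x\in[-1,1]^S$.*

*(i) For every $h\in\mathcal V_S$ and every orthonormal basis $(h_j)$ of $\mathcal V_S$,*
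$$\int\mathcal N_y(h)^2\,d\mu(y)\le n^{\epsilon/2}\|h\|_\mu^2,\qquad\sum_j\mathcal N_x(h_j)^2\le n^{\epsilon/2}d^q.$$

*(ii) For every polynomial $h$ of degree at most $d$ in each coordinate of $S$,*
$$\mathcal N_x(h)\le n^\epsilon\|h\|_*,\qquad\mathcal N_x(h-\Pi_Sh)\le n^{-1}\|h\|_*.$$

**The learner.** Let $\xi=(Y,D,\phi)$. We treat $Y$ and $D$ as two further blocks, with $Y^A=Y$ and $D^A=D$. Let $\Gamma_n\ge1$ satisfy

$$E[(u'\xi_S^A)^2\|\xi_{S'}^B\|_2^2]\le\Gamma_n\tag{9}$$

for all blocks $S,S'$, unit vectors $u$ and sets $A,B$ of size $m$, disjoint or not. Put $t_n=\{\Gamma_n\log(np_\phi)/n\}^{1/2}$.

Fix one disjoint pair $(A,B)$. Let block $(S,S')$ of $\hat G$ be the training average of
$$M\,1\{\|M\|_{\rm op}\le\Gamma_n/t_n\},\qquad M=\xi_S^A(\xi_{S'}^B)'.$$
Let $\hat G^+$ be a symmetric positive-semidefinite matrix nearest to $\hat G$, with distance measured by the largest operator norm of a block.

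For a coordinate vector $e$ that selects the response and a constant $R$, solve

$$\min_{\|b\|_{2,1}\le R}\ (e-b)'\hat G^+(e-b)+\lambda\|b\|_{2,1}.\tag{10}$$

With response $D$, penalty $\lambda_g$ and $b$ supported on $\phi$, this gives $\hat\gamma$. With response $Y$, penalty $\lambda_f$ and $b$ supported on $(D,\phi)$, it gives $(\tilde\theta,\tilde\beta)$. Set
$$\hat g=\phi'\hat\gamma,\qquad\hat\pi=\phi'\tilde\beta+\tilde\theta\hat g.$$
This choice of $\hat\pi$ prevents a rough $g_0$ from slowing the convergence of $\hat f$.

The projection is a block version of the CoCoLasso of Datta and Zou (2017). Group penalties for additive models are standard (Meier, van de Geer and Bühlmann, 2009), as is truncation of heavy-tailed matrices (Minsker, 2018).

**Proposition 5.5 (First-stage bounds).** *Suppose that (2), Assumption 2.1 and (9) hold, that $\|D\|_{P,2}\le C$, and that the dictionary has total degree at most $m$. Let $f_n=\phi'\beta_0$ and $g_n=\phi'\gamma_0$ have coefficients supported on the blocks in $\mathcal T$, with*
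$$|\theta_0|+\|\beta_0\|_{2,1}\le R,\quad\|\gamma_0\|_{2,1}\le R,\quad\|f_n-f_0\|_{P,2}\le a_f,\quad\|g_n-g_0\|_{P,2}\le a_g.$$
*Suppose also that every $\delta$ satisfies*

$$\|\delta_{\mathcal T}\|_{2,1}\le C\sqrt s\,\|\phi'\delta\|_{P,2}+\tfrac18\|\delta\|_{2,1}.\tag{11}$$

*Put $\rho_f=a_f+\sqrt s\,t_n$ and $\rho_g=a_g+\sqrt s\,t_n$, and assume $\rho_g\le C$. Take $\lambda_f=C_\lambda\rho_f/\sqrt s$ and $\lambda_g=C_\lambda\rho_g/\sqrt s$ for a large constant $C_\lambda$. Then, with probability tending to one uniformly,*
$$\|\hat f-f_0\|_{P,2}\le C\rho_f,\qquad\max_A\|(\hat f-f_n)^A\|_{P,4}\le C\Gamma_n^{1/4}\sqrt s\,\rho_f,$$
*and the same bounds hold with $g$ in place of $f$.*

### 5.4 The number of measurements

Put
$$r_{n,K}=\{K\min(K,\log n)\}^{-\bar\alpha/2}.$$
For class (H) we use the degree

$$d=\Big\lfloor\min\big\{m/q,\ (c_\epsilon K\log n)^{1/2},\ n^{1/(2\bar\alpha)}\log n\big\}\Big\rfloor,\tag{12}$$

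and we set $\hat\theta=0$ if $d=0$. Appendix D.3 specifies $\epsilon$, $\Gamma_n$, $a_f$ and $a_g$.

**Theorem 5.6 (Sufficient numbers of measurements).** *Compute (8) with the first stages of Section 5.3.*

*(a) If $K\ge2d$ and $s\log\bar p=o(\sqrt n)$, the conclusions of Theorem 5.3 hold over $\mathcal P_n^{\rm P}$ with $\varphi=\psi(\theta_0,f_0,g_0)/J_0$.*

*(b) Suppose that $\underline\alpha>q/2$ and $s\log\bar p\le n^\zeta$ for a fixed $\zeta<(2\underline\alpha-q)/(2\bar\alpha)$. For every sequence $K\ge2$, uniformly over $\mathcal P_n^{\rm H}$,*
$$\hat\theta-\theta_0=O_P(n^{-1/2}+r_{n,K}).$$

*(c) If, in addition to the conditions of (b), $K\log n/n^{1/\bar\alpha}\to\infty$, the conclusions of Theorem 5.3 hold over $\mathcal P_n^{\rm H}$ with $\varphi=UV/J_0$.*

The influence function in (c) is that of DML with observed controls. We call it the oracle influence function.

**Theorem 5.7 (Necessary numbers of measurements).** *Let $p\ge1$, $s\ge2$ and $\bar\sigma\ge2$. Let the constants $c$ and $C$ defining the classes be sufficiently small and large.*

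*(a) If $K<2d$, two constant-effects distributions in $\mathcal P_n^{\rm P}$ have the same observed law and different values of $\theta_0$.*

*(b) There is $c_0>0$ such that, for all large $n$ and every $K\ge2$,*
$$\inf_{\check\theta}\sup_{P\in\mathcal P_n^{\rm H}}\Pr_P\{|\check\theta-\theta_0|\ge c_0(n^{-1/2}+r_{n,K})\}\ge\tfrac14.$$

*(c) Restrict $\mathcal P_n^{\rm H}$ to constant effects and i.i.d. $N(0,I)$ errors independent of $\mathcal F_0$. If $K\log n=o(n^{1/\bar\alpha})$ along a subsequence, no estimator is uniformly root-$n$ consistent. If $K\log n=O(n^{1/\bar\alpha})$ along a subsequence, no estimator is uniformly asymptotically linear with the oracle influence function.*

Table 1 combines the two theorems. Each row holds both in model (2) and under constant effects.

**Table 1.** Conditions on $K$ under the smoothness and sparsity assumptions of Theorem 5.6.

| Nuisance functions | Goal | Necessary and sufficient condition |
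|---|---|---|
| Polynomials of degree $d$ | Root-$n$ inference | $K\ge2d$ |
| Hölder | Root-$n$ consistency | $\liminf K\log n/n^{1/\bar\alpha}>0$ |
| Hölder | Oracle influence function | $K\log n/n^{1/\bar\alpha}\to\infty$ |

Below the threshold, the interval $\hat\theta\pm C(n^{-1/2}+r_{n,K})$ has at least any prescribed asymptotic coverage for large enough $C$.

## 6 Conclusion

The cross-measurement score extends from linear to nonlinear functions of mismeasured controls. Polynomials require two measurements per degree. For Hölder functions the requirement depends on the sum of the two exponents, and knowing that the errors are Gaussian does not lower the threshold.

Two questions remain. The lower bound in Theorem 5.7(b) uses a varying treatment effect, so we have not determined the exact rate below the threshold under constant effects. We have also not studied data-driven tuning or finite-sample performance.

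## Appendix A. Proofs for Section 3

**Proof of Lemma 3.1.** Use (3) with $x=X$. Since $A$ and $B$ are disjoint, $h_1^Ah_2^B-h_1(X)h_2(X)$ is a linear combination of nonempty products of error coordinates from distinct measurements. The coefficients are $\mathcal F_0$-measurable.

By iterated conditioning, a product of $r$ such errors has conditional fourth moment at most $\bar\sigma^{4r}$. If $k$ is its largest measurement index, it has mean zero given $\mathcal F_{k-1}$. This proves the first claim. Since $Y$ and $D$ are $\mathcal F_0$-measurable, (5) follows.

By (5), the two means in (6) equal $E[(U+f_0-f)(V+g_0-g)]$ and $E[(V+g_0-g)^2]$. Expanding and using (2) gives (6). ∎

**Proof of Lemma 3.2.** We use the induction behind the inequality of Bonami (1970). All norms are conditional on $\mathcal F_0$.

If $E[G_1\mid G_0]=0$, then $E[G_0^3G_1]=0$. Also $4G_0G_1^3\le2G_0^2G_1^2+2G_1^4$. Hence
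$$E(G_0+G_1)^4\le EG_0^4+8E[G_0^2G_1^2]+3EG_1^4\le(\|G_0\|_4^2+4\|G_1\|_4^2)^2.$$

Let $G$ be affine in each measurement error and depend on the same $q$ coordinates of each. Write $G=G_0+\sum_jG_j\nu_{k,j}$, where $k$ is the largest measurement index present. The last display and Assumption 2.1 give
$$\|G\|_4^2\le\|G_0\|_4^2+4q\bar\sigma^2\sum_j\|G_j\|_4^2.$$
By induction, $\|G\|_4^2$ is at most the sum of the squared coefficients of $G$, with weight $(4q\bar\sigma^2)^r$ on terms of order $r$.

Take $G=h^A-b$ and use (3) at $x=X$. The squared coefficients of order $r$ sum to
$$\frac1{r!\binom mr}\sum_{|a|=r}\frac{\{\partial^a(h-b)(X)\}^2}{a!}.$$
Finally, $r!\binom mr\ge(m!)^{r/m}\ge(m/e)^r$. ∎

## Appendix B. Stability of the Dictionary

The Bernstein–Walsh inequality concerns a polynomial of degree at most $d$ that is bounded by one on $[-1,1]$. It states that $|h(w)|\le e^{d\varrho}$, where $\varrho\ge0$ solves $2\cosh\varrho=|w-1|+|w+1|$.

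Let $w=y+u$ with $y\in[-1,1]$ and $u\in\mathbb C$. The triangle inequality gives $2\cosh\varrho\le2+2|u|$. For $|y|<1$, applying $\sqrt{a^2+b}\le a+b/(2a)$ to each modulus gives $2\cosh\varrho\le2+|u|^2/(1-y^2)$. Since $2\cosh\varrho\ge2+\varrho^2$,

$$|h(y+u)|\le\exp\Big(d\min\big\{\sqrt{2|u|},\ |u|/\sqrt{1-y^2}\big\}\Big).\tag{B.1}$$

Now let $h$ have degree at most $d$ in each coordinate of $S$, and let $x\in[-1,1]^S$. Rescale (B.1) to $[-2,2]$ and apply it one coordinate at a time. This gives the first bound in

$$|h(x+z)|\le\|h\|_*\,e^{d\sum_j|z_j|},\qquad\mathcal N_x(h)^2\le(2e^{2d^2v})^{|S|}\|h\|_*^2.\tag{B.2}$$

The second follows from $2d\sqrt v|Z_j|\le2d^2v+|Z_j|^2/2$, because $|Z_j|^2$ is standard exponential.

**Lemma B.1 (Local stability).** *Let $0<\eta\le1/16$, and let $M$ be an integer with $\eta M\ge2$. Suppose that $d\ge1$ and $d^2v\le\eta^6M/128$. Partition $[-1,1]$ into $\lceil d/(\eta M)\rceil\le d$ equal intervals, and let $\|h\|_I$ be the root mean square of $h$ on the interval $I$. For every univariate polynomial $h$ of degree at most $d$ and every $x\in I$,*
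$$\mathcal N_x(h)^2\le34M^2e^{3\eta M}\big(\|h\|_I^2+e^{-2M}\|h\|_*^2\big).$$

**Proof.** Expansion in Legendre polynomials shows that a polynomial $w$ of degree below $M$ satisfies $\sup_I|w|\le M\|w\|_I$.

*Case $d\le\eta M$.* Here $I=[-1,1]$. By (B.1) and $2\sqrt{2|z|}\le2+|z|$,
$$|h(x+z)|^2\le M^2\|h\|_I^2\,e^{2d+d|z|}.$$
Since $Ee^{d\sqrt v|Z|}\le2e^{d^2v/2}$, we obtain $\mathcal N_x(h)^2\le2M^2e^{3\eta M}\|h\|_I^2$.

*Case $d>\eta M$.* The half-length $\ell$ of $I$ lies between $\eta M/(2d)$ and $\eta M/d$. Let $w$ be the Taylor polynomial of degree $M-1$ of $h$ at the center $x_I$. Cauchy's estimate on the circle of radius $M/d$, together with (B.2), gives
$$|h^{(j)}(x_I)|/j!\le\|h\|_*\,e^M(d/M)^j.$$
Because $2\ell d/M\le1/8<e^{-2}$, it follows that $|h-w|\le\varepsilon:=2e^{-M}\|h\|_*$ on the disc of radius $2\ell$ about $x_I$.

Put $r=\eta^2\ell/2$. For $|z|\le r$, apply (B.1) to $w$ on $I$:
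$$|h(x+z)|\le\varepsilon+e^{\eta M}\sup_I|w|\le Me^{\eta M}(\|h\|_I+2\varepsilon).$$
For larger $|z|$, (B.2) gives
$$E\big[|h(x+\sqrt vZ)|^2\,1\{\sqrt v|Z|>r\}\big]\le2\|h\|_*^2\,e^{2d^2v-r^2/(2v)}\le2e^{-3M}\|h\|_*^2.$$
The last step uses $2d^2v\le M$ and $r^2/(2v)\ge\eta^6M^2/(32d^2v)\ge4M$. Adding the two contributions in (7) proves the lemma. ∎

**Proof of Proposition 5.4.** Take $\eta=\epsilon/(88q)$ and $M=\lceil7\log n\rceil$. Since $v\le C/K$, a small $c_\epsilon$ ensures $d^2v\le\eta^6M/128$. Put $\Lambda=68M^2e^{3\eta M}$. For large $n$ we have $\Lambda\le n^{22\eta}$, so $\Lambda^{2q}\le n^{\epsilon/2}$.

*Part (i).* Let $h\in\mathcal V$ have $\|h\|_\mu=1$. Its coefficients on the $\bar\tau_j$ have Euclidean norm at most $n^3$. Thus $\|h\|_*\le1+2\sqrt d\,n^3\le3n^4$, and $e^{-2M}\|h\|_*^2\le9n^{-6}$.

The numbers $\|h\|_I^2$ average to one and are at most $d$. Lemma B.1 therefore gives
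$$\int\mathcal N_y(h)^2\,d\mu(y)\le\Lambda,\qquad h(x)^2\le\mathcal N_x(h)^2\le\Lambda d.$$
Maximizing over $h$ yields $\sum_r\chi_r(x)^2\le\Lambda d$ on $[-1,1]$. Summing Lemma B.1 over the basis then yields $\sum_r\mathcal N_x(\chi_r)^2\le\Lambda^2d$.

On $\mathcal V_S$, the quadratic forms $\mathcal N_x(\cdot)^2$ and $\int\mathcal N_y(\cdot)^2d\mu(y)$ are Kronecker products of the univariate forms. Traces and largest eigenvalues multiply, which proves (i).

*Part (ii).* The first bound follows from (B.2) and $2e^{2d^2v}\le\Lambda$.

Let $\Pi$ be the projection onto $\mathcal V$. The discarded eigenvalues are below $n^{-6}$, so $\|\tau_j-\Pi\tau_j\|_\mu^2\le n^{-6}$. Also $\|\tau_j-\Pi\tau_j\|_*\le4n^4$. By Lemma B.1 and (B.2),
$$\mathcal N_x(\tau_j-\Pi\tau_j)^2\le\Lambda n^{-5},\qquad\mathcal N_x(\tau_j)^2\le\Lambda,\qquad\mathcal N_x(\Pi\tau_j)^2\le4\Lambda.$$

Replacing one factor at a time, a tensor product of the $\tau_j$ differs from its projection by at most $q2^q\Lambda^{q/2}n^{-5/2}$ in the norm $\mathcal N_x$. The Chebyshev expansion of $h$ has at most $(d+1)^q\le2^qn$ coefficients, each bounded by $2^q\|h\|_*$. Hence, for large $n$,
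$$\mathcal N_x(h-\Pi_Sh)\le q8^q\Lambda^{q/2}n^{-3/2}\|h\|_*\le n^{-1}\|h\|_*.\qquad∎$$

## Appendix C. Proof of Theorem 5.3

We follow the cross-fitting argument of Chernozhukov et al. (2018), as Kim and Song do. Fix a fold and condition on its training sample. Put $\hat\psi=N-\theta_0Q$.

Hölder's inequality and condition 2 of Assumption 5.2 give
$$\|\hat\psi-\psi^*\|_{P,2}=o_P(1),\qquad\|Q\|_{P,2}=O_P(1).$$
By (6) and condition 1,
$$E\hat\psi=o_P(n^{-1/2}),\qquad EQ=J_0+o_P(1).$$
In particular, the deterministic quantity $E\psi^*$ tends to zero uniformly.

Let $\mathbb P_\ell$ denote the average over the fold. Then
$$\mathbb P_\ell\hat\psi=J_0\,\mathbb P_\ell\varphi+(\mathbb P_\ell-E)(\hat\psi-\psi^*)+E\hat\psi.$$
The conditional Chebyshev inequality makes the middle term $o_P(n^{-1/2})$. It also gives $\mathbb P_\ell Q=J_0+o_P(1)$. Sum over the folds and use $\hat\theta-\theta_0=\mathbb P_n\hat\psi/\hat J$ to obtain (i).

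Next,
$$N_i-\hat\theta Q_i-J_0\varphi_i=(\hat\psi_i-\psi_i^*)+E\psi^*-(\hat\theta-\theta_0)Q_i.$$
By the conditional Markov inequality, the right side has empirical mean square $o_P(1)$. Condition 3 makes $\varphi^2$ uniformly integrable, so $\mathbb P_n\varphi_i^2-\sigma^2(P)=o_P(1)$. This proves (ii).

Along any sequence $P_n\in\mathcal P_n$, Lyapunov's theorem and (i)–(ii) show that $\sqrt n(\hat\theta-\theta_0)/\hat\sigma$ converges in distribution to $N(0,1)$. Since the sequence is arbitrary, (iii) follows. ∎

## Appendix D. First-Stage Learners

### D.1 The design condition

**Lemma D.1.** *Under condition 4 of Assumption 5.1, (11) holds for a sufficiently large constant $\omega$.*

**Proof.** Put $h_S=\phi_S'\delta_S$ and $h=\sum_Sh_S$. Then $\|\delta_S\|_2=\omega^{|S|}\|h_S\|_\mu$, and $h_S$ has $\mu$-mean zero in each of its coordinates. We first show that

$$\|h_S\|_\mu\le z_S+C_1\sum_{S'\supsetneq S}\|h_{S'}\|_\mu,\qquad\text{where}\quad\sum_{S\in\mathcal T}z_S\le C\sqrt s\,\|h\|_{P,2}.\tag{D.1}$$

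Write $\mu_j$ and $P_j^\circ$ for integration in coordinate $j$.

Under 4(a), let $\tilde h_S=\prod_{j\in S}(I-P_j^\circ)\prod_{j\notin S}P_j^\circ\,h$. These Hoeffding components are orthogonal under $P^\circ$ and sum to $h$. Since $(I-\mu_j)(I-P_j^\circ)=I-\mu_j$,
$$\prod_{j\in S}(I-\mu_j)\,\tilde h_S=h_S+\sum_{S'\supsetneq S}\ \prod_{j\in S'\setminus S}P_j^\circ\,h_{S'}.$$
The density bounds give the first part of (D.1) with $z_S=C\|\tilde h_S\|_{P^\circ,2}$. Orthogonality and the Cauchy–Schwarz inequality give the second.

Under 4(b), condition on the coordinates outside $S$ and use the lower density bound. Apply the orthogonal projection $\prod_{j\in S}(I-\mu_j)$, and then Jensen's inequality:
$$\|h\|_{P,2}^2\ge c\,\Big\|h_S+\sum_{S'\supsetneq S}E\,h_{S'}(\cdot,X_{S'\setminus S})\Big\|_\mu^2.$$
The upper density bound gives (D.1) with $z_S=C\|h\|_{P,2}$, because $|\mathcal T|\le\sqrt s$.

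Multiply (D.1) by $\omega^{|S|}$ and sum over $\mathcal T$. Each $S'$ has at most $2^q$ subsets, so
$$\|\delta_{\mathcal T}\|_{2,1}\le C\omega^q\sqrt s\,\|h\|_{P,2}+2^qC_1\omega^{-1}\|\delta\|_{2,1}.$$
Take $\omega=\max(1,2^{q+3}C_1)$. ∎

### D.2 Proof of Proposition 5.5

*Concentration.* Let $G$ be the second-moment matrix of $(Y,D,\phi(X))$. By Lemma 3.1, $EM=G_{SS'}$. For unit vectors $u$ and $w$, the Cauchy–Schwarz inequality and (9) give
$$E[|u'Mw|\,\|M\|_{\rm op}]\le\Gamma_n.$$
Truncation therefore changes the mean by at most $t_n$ in operator norm. Condition (9) also bounds $\|EMM'\|_{\rm op}$ and $\|EM'M\|_{\rm op}$ by $\Gamma_n$, and these bounds survive truncation and centering.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|_{\rm op}\le b$, and let $\sum EZ_iZ_i'$ and $\sum EZ_i'Z_i$ have norms at most $w^2$. Then
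$$\Pr\Big(\Big\|\sum Z_i\Big\|_{\rm op}\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{w^2+bx/3}\Big).$$

Apply this with $b=2\Gamma_n/t_n$, $w^2=n\Gamma_n$ and $x$ a large multiple of $nt_n$. Take a union bound over pairs of blocks. With probability tending to one, every block of $\hat G-G$ has norm at most $C_0t_n$. Since $G$ is positive semidefinite, every block of $\hat G^+-G$ then has norm at most $2C_0t_n$. Work on this event.

*The basic inequality.* We argue as in Bickel, Ritov and Tsybakov (2009). In either regression, let $b_0$ be the target, $\hat b$ the solution of (10) and $\delta=\hat b-b_0$. Let $\Delta=(\delta'G\delta)^{1/2}$, and drop the subscripts on $a$, $\rho$ and $\lambda$.

In the outcome regression, add the block $D$ to $\mathcal T$. Because $V$ is orthogonal to functions of $X$, we have $|\delta_D|\le\Delta/\sqrt{J_0}$, and hence $\|\phi'\delta_\phi\|_{P,2}\le C\Delta$. So in both regressions (11) gives
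$$\|\delta_{\mathcal T}\|_{2,1}\le C\sqrt s\,\Delta+\tfrac18\|\delta\|_{2,1}.$$

The disturbance is uncorrelated with the regressors. The population loss at $\hat b$ therefore exceeds that at $b_0$ by at least $\Delta^2-2a\Delta$. Replacing $G$ by $\hat G^+$ changes this difference by at most
$$|\delta'(\hat G^+-G)(2e-\hat b-b_0)|\le4C_0(1+R)t_n\|\delta\|_{2,1}\le\tfrac\lambda2\|\delta\|_{2,1},$$
provided $C_\lambda\ge8C_0(1+R)$. Optimality of $\hat b$ now gives
$$\Delta^2-2a\Delta\le\lambda\big(2\|\delta_{\mathcal T}\|_{2,1}-\tfrac12\|\delta\|_{2,1}\big)\le C\lambda\sqrt s\,\Delta-\tfrac\lambda4\|\delta\|_{2,1}.$$
Thus $\Delta\le C\rho$ and $\|\delta\|_{2,1}\le C\rho^2/\lambda\le C\sqrt s\,\rho$.

*Conclusion.* Taking $S=S'$ and $A=B$ in (9) shows that

$$\|b'\xi^A\|_{P,4}\le\Gamma_n^{1/4}\|b\|_{2,1}\quad\text{for all }b.\tag{D.2}$$

The claims for $\hat g$ follow. Those for $\hat f$ follow from
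$$\hat f-f_n=\phi'(\tilde\beta-\beta_0)+(\tilde\theta-\theta_0)\hat g,$$
since $|\tilde\theta-\theta_0|\le C\rho_f$, $\|\hat g\|_{P,2}\le C$ and $\|\hat\gamma\|_{2,1}\le R$. ∎

### D.3 Proof of Theorem 5.6

Lemma D.1 gives (11). Since $\sqrt{s\Gamma_n/n}\le\min(\rho_f,\rho_g)$, Proposition 5.5 implies that, with probability tending to one,

$$\Gamma_n^{1/4}\max_A\big\{\|(\hat f-f_n)^A\|_{P,4}+\|(\hat g-g_n)^A\|_{P,4}\big\}\le C\sqrt n\,\rho_f\rho_g.\tag{D.3}$$

**Part (a).** Take $f_n=f_0$, $g_n=g_0$ and $a_f=a_g=0$. The degree and block sizes are bounded, so Lemma 3.2 gives (9) with $\Gamma_n=C$. Each component contributes to at most $2^q$ blocks, all in $\mathcal T$, so a constant $R$ suffices. Thus $\rho_f,\rho_g\le C\sqrt{s\log\bar p/n}$ and $\sqrt n\rho_f\rho_g\to0$.

Take $U_A=Y-\theta_0D-f_0^A$ and $V_A=D-g_0^A$. Proposition 5.5, (D.2) and (D.3) give conditions 1 and 2 of Assumption 5.2.

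By Lemma 3.1, $E[\psi^*\mid\mathcal F_0]=UV$. Hence $E\psi^*=0$ and $E(\psi^*)^2\ge E[U^2V^2]\ge c$. By (3), $U_AV_B$ is a combination of products of at most $2d$ errors from distinct measurements. Its absolute coefficients sum to at most $C(1+|U|)(1+|V|)$. Therefore
$$E|\psi^*|^3\le CE[(1+|U|)^3(1+|V|)^3]\le C.$$
Condition 3 holds, and Theorem 5.3 applies.

**Parts (b) and (c).** If $K<2q$, then $r_{n,K}\ge c$ and (b) is immediate. Otherwise $d\ge1$ for large $n$, and (12) gives

$$d^{-\bar\alpha}\le C\{r_{n,K}+n^{-1/2}(\log n)^{-\bar\alpha}\}.\tag{D.4}$$

Fix
$$0<\epsilon<\min\Big\{\frac{2\underline\alpha-q}{2\bar\alpha}-\zeta,\ \frac{\underline\alpha}{16\bar\alpha}\Big\}.$$
Since $\bar\alpha>q$, we have $d^q\le n$ for large $n$, so Proposition 5.4 applies. The dictionary has total degree at most $qd\le m$, and $\log(np_\phi)\le C\log\bar p$.

*Step 1: moments.* For two dictionary blocks, Lemma 3.2 and the conditional Cauchy–Schwarz inequality bound the left side of (9) by
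$$E\Big[\mathcal N_X(u'\phi_S)^2\sum_j\mathcal N_X(\phi_{S',j})^2\Big]\le Cn^\epsilon d^q.$$
Here we used Proposition 5.4(i) and the upper density bound. If a block is $Y$ or $D$, use the pointwise bound in that proposition and the fourth moments of $Y$ and $D$. Thus we may take $\Gamma_n=Cn^\epsilon d^q$.

*Step 2: approximation.* We use the Whitney extension theorem (Stein, 1970, Ch. VI) and Jackson's theorem (Lorentz, 1966). A function $h\in C^a([-1,1]^S)$ has an extension $\bar h$ with $\|\bar h\|_*\le C\|h\|_{C^a}$. For each $j\ge1$ there is a polynomial $h^{[j]}$, of degree at most $j$ in each coordinate, with
$$\|\bar h-h^{[j]}\|_*\le C\|h\|_{C^a}\,j^{-a}.$$

Put $f_n=\sum_{S\in\mathcal T}\Pi_Sf_S^{[d]}$, and define $g_n$ likewise. Each term has $\mu$-norm at most $C\|f_S\|_{C^{\alpha_f}}$ and contributes only to the blocks $S'\subset S$. Hence a constant $R$ suffices. By Proposition 5.4(ii) and $n^{-1}\le d^{-\max(\alpha_f,\alpha_g)}$, we may take $a_f=Cd^{-\alpha_f}$ and $a_g=Cd^{-\alpha_g}$.

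The last term in (12) and the choice of $\epsilon$ give
$$st_n^2\,d^{2\max(\alpha_f,\alpha_g)}\le Cn^{\zeta+\epsilon-(2\underline\alpha-q)/(2\bar\alpha)}(\log n)^C\to0.$$
Consequently $\rho_f\le Cd^{-\alpha_f}$ and $\rho_g\le Cd^{-\alpha_g}$.

*Step 3: noise in the approximants.* We claim that, whenever $d\ge n^{1/(4\bar\alpha)}$,

$$\max_A\big\{\|f_n^A-f_0(X)\|_{P,4}+\|g_n^A-g_0(X)\|_{P,4}\big\}=o(1).\tag{D.5}$$

Put $j=\lceil d^{1/4}\rceil$. Since $K\ge d$, we have $vj^2\le Cd^{-1/2}\le1$ for large $n$. Let $h$ have degree at most $j$ in each coordinate. Compare the series (7) with the same series at $v=j^{-2}$, and bound the latter by (B.2). This gives
$$\mathcal N_x(h-h(x))^2\le vj^2(2e^2)^q\|h\|_*^2.$$

Now decompose
$$\Pi_Sf_S^{[d]}-f_S(x)=\big(\Pi_Sf_S^{[d]}-f_S^{[d]}\big)+\big(f_S^{[d]}-f_S^{[j]}\big)+\big(f_S^{[j]}-f_S^{[j]}(x)\big)+\big(f_S^{[j]}(x)-f_S(x)\big).$$
By Proposition 5.4(ii) and the preceding bound, the $\mathcal N_x$ norm of this sum is at most
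$$C\|f_S\|_{C^{\alpha_f}}\big(n^{-1}+n^\epsilon j^{-\alpha_f}+d^{-1/4}\big).$$
The last factor tends to zero because $\epsilon<\underline\alpha/(16\bar\alpha)$. Apply Lemma 3.2 and sum over $S$. The same argument applies to $g_n$, which proves (D.5).

*Step 4: the rate.* Let $\psi_n=\psi(\theta_0,f_n,g_n)$ and $\hat\psi=\psi(\theta_0,\hat f,\hat g)$. Then
$$\hat\psi-\psi_n=-\operatorname{Av}\big\{(\hat f-f_n)^A(D-\hat g^B)+(Y-\theta_0D-f_n^A)(\hat g-g_n)^B\big\}.$$
By (D.2) and (D.3), $\|\hat\psi-\psi_n\|_{P,2}\le C\sqrt n\rho_f\rho_g$ with probability tending to one. On the same event, (6) gives $|E\hat\psi|\le C\rho_f\rho_g$. The conditional Chebyshev inequality yields
$$\mathbb P_n\hat\psi=O_P\big(d^{-\bar\alpha}+n^{-1/2}\|\psi_n\|_{P,2}\big).$$

If $d\ge n^{1/(4\bar\alpha)}$, then $\|\psi_n\|_{P,2}\le C$ by (D.5). Otherwise (D.2) and $q<\bar\alpha$ give
$$n^{-1/2}\|\psi_n\|_{P,2}\le Cn^{(\epsilon-1)/2}d^{q/2}\le Cn^{\epsilon/2-1/8}d^{-\bar\alpha}\le Cd^{-\bar\alpha}.$$

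Finally, $EQ\ge J_0$ by (6), and $\|Q\|_{P,2}^2\le C\Gamma_n=o(n)$ by (D.2). Hence $\hat J\ge J_0-o_P(1)$. With (D.4), this proves (b).

*Step 5: inference.* Under the condition in (c), $\sqrt n\,r_{n,K}\to0$. By (D.4), $\sqrt n\,d^{-\bar\alpha}\to0$, so $\sqrt n\rho_f\rho_g\to0$ and $d\ge n^{1/(4\bar\alpha)}$ eventually. Proposition 5.5, (D.3) and (D.5) give conditions 1 and 2 of Assumption 5.2 with $U_A=U$ and $V_A=V$. Condition 3 holds with $\varpi=1$ by Assumption 5.1. Theorem 5.3 proves (c). ∎

## Appendix E. Proof of Theorem 5.7

In all constructions $Y,D\in\{-1,1\}$, and $(y,u)$ denotes a value of $(Y,D)$. Only the first control matters, and we call its value $x$. The other controls are independent and uniform, and their measurements carry no information about $\theta_0$. Thus $\mathcal T=\{\emptyset,\{1\}\}$ and design condition 4(a) applies. In every case $|U|$ and $|V|$ lie in $[3/4,5/4]$.

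We use two measurement systems, both of which satisfy Assumption 2.1 with $\bar\sigma=2$.

- *Binary.* Given $\mathcal F_0$, the measurements are independent signs with mean $x$. The observed law depends only on the numbers $E[1\{Y=y,D=u\}X_1^j]$ for $j\le K$.
- *Gaussian.* The errors are independent $N(0,1)$ variables. The average measurement, together with $(Y,D)$, is sufficient.

We also use the two-point bound. Suppose that two laws of the sample are within total variation $\tau$ and that their coefficients differ by $\Delta$. Then every estimator errs by at least $\Delta/2$ with probability at least $(1-\tau)/2$ under one of them.

### E.1 Polynomial nuisance functions

Let $z_1=1/2$ and $z_2=3/4$. Let $F_i$ be uniform on the $2d$ solutions of $T_d(x)=\pm z_i$, which are distinct interior points of $[-1,1]$.

The solutions of $T_d(x)=\cos t$ are $\cos\{(t+2\pi l)/d\}$ for $l=0,\dots,d-1$. The average of $T_j$ over them vanishes unless $d$ divides $j$. Hence, for $j<2d$,

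$$\int T_j\,dF_i=1\{j=0\},\qquad\int T_jT_d\,dF_i=z_i^2\,1\{j=d\},\qquad\int T_jT_d^2\,dF_i=z_i^2\,1\{j=0\}.\tag{E.1}$$

We may replace $F_i$ by a distribution with a density bounded above and below. To see this, minimize the convex function $\int e^w\,d\mu-\int w\,dF_i$ over polynomials $w$ of degree at most $4d-1$.

This function tends to infinity along every ray. That is clear if $w$ is positive somewhere on $[-1,1]$. If instead $w\le0$ and $w\ne0$, then $w$ cannot vanish at all $2d$ atoms, since each would be a double zero; so $\int w\,dF_i<0$. A minimizer therefore exists. By the first-order conditions, $e^w$ is a $\mu$-density with the moments of $F_i$ up to order $4d-1$, so (E.1) is preserved.

Now put
$$g_i=\frac{T_d}{16z_i^2},\qquad\theta_i=\frac18\Big(1-\frac1{256z_i^2}\Big)^{-1},\qquad f_i=-\theta_ig_i.$$
Let $E[D\mid x]=g_i(x)$ and $E[Y\mid D,x]=\theta_iD+f_i(x)$. Both models have constant effects and lie in $\mathcal P_n^{\rm P}$. Their cell probabilities given $x$ are
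$$\tfrac14\big[1+ug_i(x)+yu\,\theta_i\{1-g_i(x)^2\}\big].$$
By (E.1), the integral of this expression against $T_j$, for $j<2d$, is
$$\tfrac14\big[(1+yu/8)\,1\{j=0\}+(u/16)\,1\{j=d\}\big].$$
It does not depend on $i$. With binary measurements and $K<2d$, the two observed laws coincide, although $\theta_1\ne\theta_2$. This proves (a).

### E.2 Hölder nuisance functions

**The perturbation.** Fix $\delta\in(0,1/4]$ and integers $H,M\ge1$. Divide $[-1,1]$ into $N=\lceil HM/\delta\rceil$ equal cells. On each cell place a rescaled copy $b_j$ of a fixed smooth bump. The bump takes values in $[0,1]$, is supported in the interior of the cell, and equals one on a fraction at least $1-\delta$ of it.

Separately, divide $[-1,1]$ into $H$ equal intervals. Consider the vectors $c\in[-1,1]^N$ for which $h=\sum_jc_jb_j$ satisfies

$$\int_Ix^rh(x)\,d\mu(x)=0\quad\text{for each of the }H\text{ intervals }I\text{ and each }r<M.\tag{E.2}$$

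These vectors form a nonempty polytope. At a vertex, at most $HM\le\delta N$ coordinates differ from $\pm1$. Choose a vertex. Then
$$|h|\le1,\qquad\mu\{h^2\ne1\}\le2\delta,\qquad\|h\|_{C^a}\le C_{\delta,a}(HM)^a.$$

For $0<\kappa\le1/(HM)$ and a small constant $c_\delta\le1/4$, put $\varepsilon_f=c_\delta\kappa^{\alpha_f}$ and $\varepsilon_g=c_\delta\kappa^{\alpha_g}$. Then $\varepsilon_fh$ and $\varepsilon_gh$ have the required Hölder bounds. The product $\Delta=\varepsilon_f\varepsilon_g$ can take any value in $(0,c_\delta^2(HM)^{-\bar\alpha}]$.

Let $x$ be uniform, and define three models in $\mathcal P_n^{\rm H}$.

| Model | $4\Pr(Y=y,D=u\mid x)$ | $(f_0,g_0)$ | $\theta_0$ |
|---|---|---|---|
| $P_1$ | $(1+y\varepsilon_fh)(1+u\varepsilon_gh)$ | $(\varepsilon_fh,\varepsilon_gh)$ | $0$ |
| $P_2$ | $1+yu\Delta h^2$ | $(0,0)$ | $\Delta\int h^2d\mu\ge\Delta/2$ |
| $P_3$ | $1+yu\Delta$ | $(0,0)$ | $\Delta$ |

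Models $P_1$ and $P_3$ have constant effects. The cell probabilities of $P_1$ and $P_2$ differ by $(y\varepsilon_f+u\varepsilon_g)h(x)/4$.

**Binary measurements.** Take $H=1$ and $M=K+1$. By (E.2), $P_1$ and $P_2$ have the same observed law.

**Gaussian measurements.** Take $M=\lceil2\log n\rceil$ and $H=\lceil5\sqrt{K/M}\rceil$, so that

$$HM\le C(\sqrt{K\log n}+\log n).\tag{E.3}$$

Let $\mathsf n_K$ be the $N(0,1/K)$ density. The $M$th Hermite polynomial has Gaussian second moment $M!$, so $\|\mathsf n_K^{(M)}\|_{L^1}\le K^{M/2}\sqrt{M!}$.

Expand $\mathsf n_K(w-x)$ in $x$ about the center of each interval $I$. By (E.2), only the remainder of order $M$ survives integration against $h$. Each interval has half-length $1/H$, so
$$\int\Big|\int h(x)\,\mathsf n_K(w-x)\,d\mu(x)\Big|\,dw\le\frac{(K/H^2)^{M/2}}{\sqrt{M!}}\le\Big(\frac{eK}{H^2M}\Big)^{M/2}\le e^{-M}\le n^{-2}.$$
The laws of the observed sample under $P_1$ and $P_2$ are therefore within total variation $1/n$.

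**Proof of (b).** Take $\delta=1/4$ and $\kappa=1/(HM)$. Use binary measurements if $K\le\log n$ and Gaussian measurements otherwise. In both cases $HM\le C\sqrt{K\min(K,\log n)}$, so $\Delta\ge c\,r_{n,K}$. The two-point bound for $P_1$ and $P_2$ gives the term $r_{n,K}$.

For the term $n^{-1/2}$, compare the models of the form $P_3$ with coefficients $0$ and $1/(2\sqrt n)$. Their one-unit chi-square divergence is $1/(4n)$. By Pinsker's inequality, their sample laws are within total variation $1/2$. Taking the larger of the two bounds proves (b).

**Proof of (c).** Use Gaussian measurements. The chi-square divergence of $P_2$ from $P_3$, for the latent data of one unit, is
$$\frac{\Delta^2}{1-\Delta^2}\int(1-h^2)^2\,d\mu\le4\delta\Delta^2.$$
Passing to the observed data cannot increase it. Set $\Delta=z/\sqrt n$. By Pinsker's inequality and the triangle inequality, the sample laws under $P_1$ and $P_3$ are within total variation

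$$z\sqrt{2\delta}+1/n.\tag{E.4}$$

Suppose that $K\log n=o(n^{1/\bar\alpha})$ along a subsequence. For any fixed $z\ge1$, take $\delta=1/(8z^2)$. By (E.3), the value $\Delta=z/\sqrt n$ is eventually admissible, and (E.4) tends to $1/2$. Every estimator then errs by at least $z/(2\sqrt n)$ with probability at least $1/4-o(1)$ under $P_1$ or $P_3$. Since $z$ is arbitrary, uniform root-$n$ consistency is impossible.

Suppose instead that $K\log n=O(n^{1/\bar\alpha})$ along a subsequence. Take $\delta=1/200$. By (E.3), $\Delta=z/\sqrt n$ is admissible for some fixed $z\in(0,1]$, and (E.4) tends to $z/10$. Because $\kappa\to0$, the variance of $UV/J_0$ tends to one under both $P_1$ and $P_3$.

If an estimator $\check\theta$ were uniformly asymptotically linear with that influence function, $\sqrt n\check\theta$ would have limits $N(0,1)$ and $N(z,1)$ under these models. The two probabilities of $\{\sqrt n\check\theta>z/2\}$ would then differ in the limit by $2\Phi(z/2)-1>z/3$. This contradicts (E.4). ∎
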